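# On the Price of Alignment in Multi-Item Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller has $k$ items and faces one additive buyer with correlated values. Following Psomas, Schvartzman and Weinberg, call a sale *aligned* if its vector of allocation probabilities is parallel to the buyer's value vector. Aligned sales drive the classical infinite separations between simple and optimal mechanisms. We ask how much more a menu with $N$ options can earn than any mechanism can earn from aligned sales.

For every fixed $k\ge2$, we show that the worst-case ratio is $N^{\alpha_k}$ up to logarithmic factors, where
$$\alpha_2,\alpha_3,\alpha_4,\ldots=\tfrac14,\ \tfrac13,\ \tfrac25,\ \tfrac37,\ \tfrac5{11},\ \tfrac7{15},\ \ldots$$
These exponents satisfy $\alpha_{k+2}=1/(3-2\alpha_k)$ and increase to $1/2$.

We also show that the sequence used in the arXiv version of their paper to establish an infinite loss from alignment does not have the claimed property. We prove their statement with a different sequence.

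## 1 Introduction

Suppose that a seller offers $k$ items to one additive buyer, whose value vector is drawn from a known distribution $\mathcal D$. When values are correlated, the optimal revenue can be infinite while the revenue from selling the grand bundle is finite. Briest et al. [BCKW15] discovered this phenomenon for three or more items, and Hart and Nisan [HN13, HN19] established it for two.

These constructions offer each buyer type a lottery that points in the same direction as that type's values. Psomas, Schvartzman and Weinberg [PSW22] isolated this feature, called it *alignment*, and asked whether every infinite separation can be witnessed this way. Their second main theorem says no.

We ask how fast aligned mechanisms fall behind. If an unrestricted seller uses a menu with $N$ options, what fraction of its revenue can always be recovered through aligned sales?

For each fixed $k$, we determine this fraction up to logarithmic factors (Theorems 4 and 5). It is $N^{-1/4}$ for two items, $N^{-1/3}$ for three, and $N^{-2/5}$ for four. The exponent follows a recurrence that adds two items at a time, and it never reaches $1/2$. Along the way we find an error in the proof of the separation in [PSW22], and we repair it (Proposition 6 and Theorem 7).

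Section 2 gives definitions, and Section 3 states the results and discusses related work. The remaining sections contain the proofs.

## 2 Preliminaries

A *mechanism* $M$ is a menu of options $(q,p)\in[0,1]^k\times\mathbb R_{\ge0}$ that includes the null option $(0,0)$. Its *size* is the number of other options. A buyer with value $v\in\mathbb R^k_{\ge0}$ takes an option $(q^M(v),p^M(v))$ maximizing $v\cdot q-p$. We require that a maximizer exist, and ties may be broken by any measurable rule. We write $\mathrm{Rev}(\mathcal D,M)$ for the expected payment, $\mathrm{Rev}(\mathcal D)$ for its supremum over $M$, and $\mathrm{BRev}(\mathcal D)$ for the best revenue from pricing the grand bundle.

The Euclidean norm is $|\cdot|$, and logarithms are base two. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ depending only on $k$. Throughout, $d:=k-1$.

### Brief Overview of [PSW22]

**Definition 1.** The *aligned revenue* of $\mathcal D$ is
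$$\mathrm{ARev}(\mathcal D):=\sup_M\ \mathbb E_{v\sim\mathcal D}\left[p^M(v)\cdot\mathbf 1\{q^M(v)\text{ is parallel to }v\}\right].$$
The supremum is over mechanisms of any size.

The next definition gives the geometric counterparts of revenue and aligned revenue. The gaps are due to [HN19].

**Definition 2.** Let $X=(x_i)_{i\ge1}$ be a finite or infinite sequence of nonzero vectors in $[0,1]^k$. Let $Q=(q_i)_{i\ge0}$ lie in $[0,1]^k$, with $q_0=0$. Define
$$\mathrm{gap}_i^{X,Q}:=\min_{0\le j<i}x_i\cdot(q_i-q_j),\qquad \mathrm{MenuGap}(X):=\sup_Q\sum_i\frac{\mathrm{gap}_i^{X,Q}}{\|x_i\|_1}.$$
Define $\mathrm{AlignGap}(X)$ as the supremum of $\sum_i\max\{0,\mathrm{gap}_i^{X,Q}\}/\|x_i\|_1$ over those $Q$ in which each $q_i$ is a multiple of $x_i$.

Theorem 9 of [PSW22] asserts that some planar sequence has AlignGap at most $6$ and infinite MenuGap. Their Corollary 11 deduces that $\mathrm{Rev}(\mathcal D)/\mathrm{ARev}(\mathcal D)$ can be infinite. All our references to [PSW22] are to its arXiv version of May 2022.

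Both of our bounds go through the following classical quantity.

**Definition 3.** The *2-variation* of a sequence $X$ is
$$\mathrm{Var}(X):=\sup_{i_0<i_1<\dots<i_m}\ \sum_{s=1}^m|x_{i_s}-x_{i_{s-1}}|^2.$$

## 3 Our Results

Let $s_1=2$, $s_2=3$, and $s_k=2s_{k-2}$ for $k\ge3$. Define
$$\alpha_k:=\frac{s_k-2}{2s_k-2}.$$
Equivalently, $\alpha_1=0$, $\alpha_2=1/4$, and $\alpha_k=1/(3-2\alpha_{k-2})$. Our first result is a guarantee for aligned sales.

**Theorem 4.** *For every $k\ge2$ there is a constant $C_k$ such that the following holds for all $N\ge2$. For every distribution $\mathcal D$ over $k$ items and every mechanism $M$ of size at most $N$,*
$$\mathrm{Rev}(\mathcal D,M)\le C_k\,N^{\alpha_k}(\log N)^{C_k}\cdot\mathrm{ARev}(\mathcal D).$$
*The same bound holds for mechanisms of any size if every nonzero $v$ in the support of $\mathcal D$ has $1\le\|v\|_1\le2^N$.*

The proof occupies Sections 5 and 6. It converts $M$ into a random mechanism without looking at $\mathcal D$, and its guarantee holds in expectation for each buyer type separately. The new menu may be infinite.

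Our second result matches both forms of Theorem 4.

**Theorem 5.** *For every $k\ge2$ there is a constant $c_k>0$ such that the following holds for all $N\ge2$. There are a distribution $\mathcal D$ over $k$ items and a mechanism $M$ of size at most $N$ with*
$$\frac{\mathrm{Rev}(\mathcal D,M)}{\mathrm{ARev}(\mathcal D)}\ge c_k\frac{N^{\alpha_k}}{\log N}.$$
*The support of $\mathcal D$ has at most $N$ nonzero points, and each satisfies $1\le\|v\|_1\le2^N$.*

The proof is in Section 4. The sequence of [PSW22] cannot serve as a starting point, for the following reason.

**Proposition 6.** *The sequence $X$ of [PSW22, Section 5.1] has $\mathrm{AlignGap}(X)=\infty$.*

This contradicts their Proposition 26, on which their Theorem 9 and Corollary 11 rest. Appendix A gives the short proof and locates the error. Their first main theorem does not use this step. Our two-item construction shows that the two affected statements are nevertheless true.

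**Theorem 7.** *There is a sequence $X$ in $[0,1]^2$ with $\mathrm{AlignGap}(X)\le2$ and $\mathrm{MenuGap}(X)=\infty$. There is a distribution $\mathcal D$ over two items with $\mathrm{Rev}(\mathcal D)=\infty$ for which $\mathrm{ARev}(\mathcal D)$ and $\mathrm{BRev}(\mathcal D)$ are finite.*

The proof is in Appendix B.

### Additional Related Work

Hart and Nisan show that a menu of size $N$ earns at most $N\cdot\mathrm{BRev}(\mathcal D)$, and that it can earn $\Omega(N^{1/7})\cdot\mathrm{BRev}(\mathcal D)$ [HN19]. Offering all nonnegative unit vectors at one price shows that $\mathrm{BRev}(\mathcal D)\le\sqrt k\,\mathrm{ARev}(\mathcal D)$. Their upper bound therefore gives Theorem 4 with a factor of $O(N)$, which is the only earlier bound we know of. Assadi et al. [AKLS22] extend MenuGap to buyers who may purchase several options.

We borrow several ideas. Lemma 8 uses the passage from gaps to distributions of [BCKW15, HN19], and the telescoping argument of [PSW22], applied to all subsequences. The recursive ordering in Section 4 resembles the space-time traversals of Frigo and Strumpen [FS05].

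Section 5 studies nested convex bodies, as in convex body chasing [BKLLS20], but with prescribed cut directions. Volumes of Minkowski sums serve as potentials in contextual pricing [LPS21], and pairing caps with their polars is a tool from polytope approximation [AFM12]. Section 6 uses randomly shifted hierarchical partitions [Bar96, Aro98] and the work function of metrical task systems [BLS92].

## 4 The Lower Bound: Large Gaps with Small 2-Variation

We first show that small 2-variation forces small aligned revenue. We then construct sequences with small 2-variation and large total gap.

### 4.1 Upper Bounding Aligned Revenue via 2-Variation

**Lemma 8.** *Let $E=(e_i)$ be a finite or infinite sequence of unit vectors in $\mathbb R^k_{\ge0}$. Let $t_1\ge2$ and $t_{i+1}\ge2t_i$. Let $\mathcal D$ put mass $1/t_i$ on $t_ie_i$ and the remaining mass on $0$.*

*(a) We have $\mathrm{AlignGap}(E)\le\sqrt k\,(1+\mathrm{Var}(E)/2)$, $\mathrm{ARev}(\mathcal D)\le\sqrt k\,(2+\mathrm{Var}(E))$, and $\mathrm{BRev}(\mathcal D)\le2\sqrt k$.*

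*(b) Suppose that $\mathrm{gap}_i^{E,Q}\ge\gamma_i>0$ and $t_{i+1}\gamma_{i+1}\ge2t_i\gamma_i$ for all $i$. Then the menu with options $(q_i,t_i\gamma_i/2)$ earns at least $\frac12\sum_i\gamma_i$.*

*Proof.* A feasible allocation $ce_i$ has $0\le c\le\sqrt k$. Take indices $i_1<\dots<i_m$ and feasible allocations $a_s=c_se_{i_s}$, and put $a_0=0$. Then
$$\sum_{s=1}^m e_{i_s}\cdot(a_s-a_{s-1})=c_m+\sum_{s=2}^m\frac{c_{s-1}}2|e_{i_s}-e_{i_{s-1}}|^2\le\sqrt k\left(1+\frac{\mathrm{Var}(E)}2\right).\tag{1}$$
Applying (1) to indices with positive gap bounds AlignGap, since $\|e_i\|_1\ge1$.

Next fix a mechanism, and apply (1) to types that buy aligned options. Let $p_s$ be their payments, with $p_0=0$. By incentive compatibility, the $s$-th term on the left is at least $(p_s-p_{s-1})/t_{i_s}$. The $t_i$ at least double, so these quantities sum to at least $\frac12\sum_sp_s/t_{i_s}$. This bounds ARev. Finally, a bundle price $p$ sells with probability at most $\sum_{t_i\ge p/\sqrt k}1/t_i\le2\sqrt k/p$.

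For (b), type $t_ie_i$ strictly prefers option $i$ to every earlier option, including the null option. Later options cost more, so this type pays at least $t_i\gamma_i/2$. Prices at least double, so every type has a favorite option. ∎

It is convenient to build sequences in affine coordinates.

**Definition 9.** A *ladder* with *margins* $\gamma_i>0$ is a sequence of triples $(x_i,y_i,z_i)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ such that
$$z_i-z_j+x_i\cdot(y_i-y_j)\ge\gamma_i\qquad\text{for all }j<i.\tag{2}$$
Its 2-variation is that of the sequence $(x_i)$.

**Lemma 10.** *Consider a ladder with 2-variation $V$ whose coordinates and margins are at most $b$ in absolute value. For every $\lambda>0$ that is small enough in terms of $b$ and $k$, there are nonnegative unit vectors $E$ and allocations $Q$ with $\mathrm{gap}_i^{E,Q}\ge\lambda^2\gamma_i$ and $\mathrm{Var}(E)\lesssim\lambda^2V$.*

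*Proof.* Write $\mathbf 1$ for an all-ones vector, and put
$$w_i:=\tfrac1k\mathbf 1+\lambda(x_i,-\mathbf 1\cdot x_i),\qquad q_i:=\lambda(y_i,0)+\left(\tfrac12+\lambda^2z_i-\tfrac\lambda k\mathbf 1\cdot y_i\right)\mathbf 1 .$$
For small $\lambda$ we have $w_i\ge0$, $\|w_i\|_1=1$ and $q_i\in[1/4,3/4]^k$. Also
$$w_i\cdot q_j=\tfrac12+\lambda^2(z_j+x_i\cdot y_j)\qquad(j\ge1).$$
So $w_i\cdot(q_i-q_j)\ge\lambda^2\gamma_i$ for $1\le j<i$. The same holds for $j=0$, because $w_i\cdot q_i\ge1/4$. Take $e_i:=w_i/|w_i|$. This normalization can only increase the gaps, and it is Lipschitz on the simplex. ∎

### 4.2 The Construction

Let $m\ge2$ be a power of two. The *Z-order* on $\{0,\dots,m-1\}^2$ visits the lower-left, upper-left, lower-right and upper-right quadrants in turn, ordering each recursively.

**Claim 11.** *Each point exceeds each earlier point of the Z-order in at least one coordinate. Running through the Z-order $T$ times gives a sequence of 2-variation $O(Tm^2\log m)$.*

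*Proof.* For the first statement, consider the stage of the recursion that separates the two points. For the second, let $V(m)$ be the 2-variation of one pass. A subsequence changes quadrant at most three times, so $V(m)\le4V(m/2)+6m^2$. Hence $V(m)\le6m^2\log m$. Each change of pass adds at most $2m^2$. ∎

**Proposition 12.** *For every $k\ge1$ and every power of two $m\ge2$, there is a ladder in dimension $d=k-1$ of length $m^{2s_k-2}$ with all margins equal to $g:=m^{-s_k}$. Its coordinates are $\lesssim1$ in absolute value, and its 2-variation is $\lesssim\log m$.*

*Proof.* **One item.** Take $z_i=ig$ for $1\le i\le m^2$.

**Two items.** Here $g=m^{-3}$. For each $t=0,\dots,m^2-1$ in turn, let $(a,b)$ run through the Z-order, and set
$$x=2gm(a-b),\qquad y=\frac{a-b}m,\qquad z=g\left(2mt+a+b-(a-b)^2\right).$$
This gives $m^4$ triples with $|x|,|y|\le1$ and $|z|\le2$. Write $\Delta$ for a later value minus an earlier one. The left side of (2) equals
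$$g\left(2m\Delta t+\Delta a+\Delta b+(\Delta a-\Delta b)^2\right).$$
If $\Delta t\ge1$, this is at least $2g$. If $\Delta t=0$, then by integrality and Claim 11 it is at least
$$g\left(\Delta a+\Delta b+|\Delta a-\Delta b|\right)=2g\max\{\Delta a,\Delta b\}\ge2g.$$
The 2-variation is $\lesssim(gm)^2\cdot m^2\cdot m^2\log m=\log m$.

**Adding two items.** Let $k\ge3$. Take the ladder for $k-2$ items with parameter $m^2$. Since $s_k=2s_{k-2}$, it has margins $g$ and length $T=m^{2s_k-4}$. Replace each of its triples $(x',y',z')$ by the block of $m^2$ triples
$$x=(x',2gmu),\qquad y=(y',u/m),\qquad z=z'-g|u|^2,$$
where $u$ runs through the Z-order.

The new coordinates add exactly $g|u_i-u_j|^2$ to the left side of (2). Within a block this is at least $g$. Between blocks, the old coordinates already contribute $g$. The length is $Tm^2=m^{2s_k-2}$, and the coordinates remain bounded. By Claim 11, the 2-variation grows by $\lesssim(gm)^2\,Tm^2\log m=\log m$. ∎

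### 4.3 Wrapping Up

*Proof of Theorem 5.* We may assume that $N$ is large in terms of $k$, since a point mass handles bounded $N$. Let $m$ be the largest power of two with $n:=m^{2s_k-2}\le N/2$. Apply Lemma 10 to the ladder of Proposition 12, with $\lambda$ depending only on $k$. Then apply Lemma 8 with $t_i=2^i$. We obtain a mechanism $M$ of size $n$ with
$$\mathrm{Rev}(\mathcal D,M)\gtrsim ng=m^{s_k-2}=n^{\alpha_k}\gtrsim N^{\alpha_k},\qquad \mathrm{ARev}(\mathcal D)\lesssim\log N.$$
The nonzero values satisfy $1\le\|v\|_1\le\sqrt k\,2^n\le2^N$. ∎

## 5 A Converse: Small 2-Variation Limits the Total Gap

This section proves the geometric inequality behind Theorem 4. For a compact set $K\subseteq\mathbb R^d\times\mathbb R$, write
$$h(K,x):=\max_{(y,z)\in K}(x\cdot y+z).$$
Gaps measure the growth of the convex hull of the allocations. We reverse time and let the hull shrink.

**Definition 13.** For $X=(x_1,\dots,x_n)$ in $[-1,1]^d$, let
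$$\mathrm{Depth}(X):=\sup\sum_{i=1}^n\big(h(K_{i-1},x_i)-h(K_i,x_i)\big).$$
The supremum is over nonempty compact convex sets $[-1,1]^{d+1}\supseteq K_0\supseteq\dots\supseteq K_n$.

In this section, $A\lessapprox B$ means $A\lesssim B\log^C(2n)$, with $C$ depending only on $k$.

**Proposition 14.** *If $\mathrm{Var}(X)\le1$, then $\mathrm{Depth}(X)\lessapprox n^{\alpha_k}$, where $k=d+1$.*

The proof is by induction on $d$ in steps of two. For $d=0$ the sum telescopes to at most $2$, so assume $d\ge1$. We first replace the unknown bodies by a greedy sequence of cuts. We then show that many of these cuts are wide in two directions, so that one slice of codimension two meets many of them.

### 5.1 Simplifying the Cuts

Let $F_0(y):=2\|y\|_1$ on $\mathbb R^d$. This is the maximum of $2^d$ linear functions. We call them $\ell_j$, using indices $j\le0$, and call their slopes $x_j\in\{\pm2\}^d$.

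Fix $a>0$. For $i=1,\dots,n$, let $\ell_i(y):=x_i\cdot y+b_i$, where $b_i$ is the least number for which
$$P_i:=\{y:\ell_i(y)\ge F_{i-1}(y)\}$$
has volume at least $a$. Put
$$F_i:=\max\{F_{i-1},\ell_i\},\qquad g_i:=\max_y\,(\ell_i-F_{i-1})(y)\ge0.$$

Since $F_{i-1}(y)-x_i\cdot y\ge\|y\|_1$, the sublevel sets of this convex function are compact. Their volume is right-continuous in the level, and continuous above the minimum level. Thus $b_i$ exists, $b_i>0$, and $\mathrm{vol}(P_i)=a$ whenever $g_i>0$.

Because $F_0$ is homogeneous, multiplying $a$ by $\lambda^d$ multiplies every $b_i$ by $\lambda$. Choose $a$ so that $\max_ib_i=1$. Then every $P_i$ lies in the unit $\ell_1$-ball, so $a\lesssim1$. Moreover,
$$1-3\|y\|_1\le F_n(y)-F_0(y)\le\max\{0,1-\|y\|_1\},$$
and $F_n\ge F_0$. Hence
$$1\lesssim\int(F_n-F_0)\lesssim1.\tag{3}$$
The corresponding nested bodies are
$$L_i:=\{(y,z):\|y\|_1\le1,\ -1\le z\le1-F_i(y)\}\subseteq[-1,1]^{d+1}.$$

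**Lemma 15.** $\mathrm{Depth}(X)\lesssim1/a\lesssim\sum_ig_i$.

*Proof.* The second inequality follows from (3) and $\int(F_i-F_{i-1})\le ag_i$.

For the first, take bodies $K_i$ as in Definition 13, and let $\gamma_i$ be the $i$-th term of their sum. The face of $L_i$ maximizing $x_i\cdot y+z$ projects onto $P_i$. So the corresponding face of $K_i+L_i$ has a projection of volume at least $a$.

The body $K_{i-1}+L_{i-1}$ contains this face, and also a point where $x_i\cdot y+z$ is larger by at least $\gamma_i$. The pyramid they span has volume at least $a\gamma_i/(d+1)$, and its interior misses $K_i+L_i$. Therefore $a\sum_i\gamma_i\lesssim\mathrm{vol}(K_0+L_0)\lesssim1$. ∎

It remains to bound $1/a$. The next claim settles the case of two items.

**Claim 16.** *If $d=1$, then $1/a\lesssim n^{1/4}$.*

*Proof.* We have $g_1=b_1\le3a/2$, since $P_1\supseteq[-b_1/3,b_1/3]$. We show that $g_i\le a|x_i-x_{i-1}|$ for $i\ge2$.

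The function $F_{i-1}$ has slope $x_{i-1}$ on the interval $P_{i-1}$, whose length is at least $a$. If $x_i=x_{i-1}$, this gives $g_i=0$. Otherwise assume by symmetry that $x_i>x_{i-1}$. A minimizer $y^*$ of $F_{i-1}(y)-x_iy$ lies at or beyond the right end of $P_{i-1}$. So $F_{i-1}$ has slope at least $x_{i-1}$ on $[y^*-a,y^*]$. On that interval, $F_{i-1}(y)-x_iy$ is within $a(x_i-x_{i-1})$ of its minimum, which proves the bound.

Cauchy–Schwarz gives $\sum_{i\ge2}|x_i-x_{i-1}|\le\sqrt n$. By Lemma 15, $1/a\lesssim a\sqrt n$. ∎

### 5.2 Many Cuts Are Wide in Two Directions

Now let $d\ge2$, and consider an index $i\ge1$ with $g_i>0$. Its *core* is the polytope
$$Y_i:=\{y:\ell_i(y)-g_i/2\ge F_{i-1}(y)\}.$$
By concavity of $\ell_i-F_{i-1}$, the core contains a half-size copy of $P_i$. So $\mathrm{vol}(Y_i)\ge2^{-d}a$. Since all slopes are bounded, it also contains a ball of radius $\gtrsim g_i$.

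By John's theorem [Joh48], there are a point $y_i$ and an origin-centered ellipsoid $E_i$ with $E_i\subseteq Y_i-y_i\subseteq dE_i$. Let $\kappa_i\ge\kappa_i'$ be the two longest semi-axes of $E_i$. For each $j<i$, including $j\le0$, put
$$c_{ij}:=\ell_i(y_i)-g_i/2-\ell_j(y_i).$$
The affine function $\ell_i-g_i/2-\ell_j$ is nonnegative on $Y_i$. For $y\in Y_i$, the point $y_i-(y-y_i)/d$ also lies in $Y_i$. Evaluating there gives
$$\ell_i-g_i/2\le\ell_j+(d+1)c_{ij}\quad\text{on }Y_i.\tag{4}$$
At a maximizer of $\ell_i-F_{i-1}$, this yields
$$c_{ij}\ge\frac{g_i}{2(d+1)}.\tag{5}$$

Let $w_{ij}:=(x_j-x_i)/c_{ij}$. Then $Y_i-y_i=\{y:w_{ij}\cdot y\le1\text{ for all }j<i\}$. Its polar is
$$Y_i^\circ=\mathrm{conv}\{w_{ij}:j<i\},\qquad E_i^\circ/d\subseteq Y_i^\circ\subseteq E_i^\circ.$$
Fix a small constant $\theta\le1/d$, to be chosen in Claim 18. Call $j$ *steep for $i$* if $|w_{ij}|\ge\theta/\kappa_i'$. A steep index exists, because $Y_i^\circ$ contains a point of norm $1/(d\kappa_i')$. Let
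$$H_i:=\min\{c_{ij}:j\text{ is steep for }i\}.$$

Discard the indices with $g_i<c/(an)$, for a small constant $c$. By Lemma 15, this removes at most half of $\sum_ig_i$. For the remaining indices, each of $g_i,\kappa_i,\kappa_i',H_i$ is $\gtrsim1/n$ and $\lesssim1$. By pigeonholing, there is a set $S$ of indices on which these quantities lie in $[g,2g)$, $[\kappa,2\kappa)$, $[\kappa',2\kappa')$ and $[H,2H)$ respectively, with
$$|S|\,g\gtrsim\frac1{a\log^4(2n)},\qquad g\gtrsim\frac1{an}.\tag{6}$$

The main step is the following count.

**Proposition 17.** $|S|\lessapprox\kappa\kappa'/g^2$.

We use three claims. The first says that a cut raises the supporting hyperplanes of many slopes at once. The second says that, over a short stretch of the sequence, most cuts leave these hyperplanes close to where they started. The third compares the two.

**Claim 18.** *Let $\theta$ be small enough in terms of $d$. For each $i\ge1$ with $g_i>0$, there is a set $R_i\subseteq\mathbb R^d$ within distance $2H_i/\kappa_i'$ of $x_i$ such that*
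$$\mathrm{vol}(R_i)\gtrsim\frac{g_i}{\kappa_i}\left(\frac{H_i}{\kappa_i'}\right)^{d-1}.$$
*Every $x\in R_i$ is the slope of a convex combination $\ell=\sum_{j\le i}\lambda_j\ell_j$ that satisfies $\sum_{j<i}\lambda_jc_{ij}\le H_i/2$ and exceeds $F_{i-1}$ by at least $g_i/4$ at some point.*

*Proof.* Triangulate the boundary of $Y_i^\circ$ without adding vertices, and assign to each vertex one index $j$ for which it equals $w_{ij}$. Every $w\in Y_i^\circ$ is uniquely of the form $\sum_j\mu_jw_{ij}$, where $\mu\ge0$ is supported on a simplex of the triangulation and $\sum_j\mu_j\le1$.

Write $w=w'+w''$, where $w'$ collects the steep terms. Then $|w''|\le\theta/\kappa_i'$. For $s,t>0$, define $\Phi_{s,t}(w):=sw'+tw''$. This map preserves the cone over each simplex and is injective. On a full-dimensional cone with $r$ steep generators, its Jacobian is $s^rt^{d-r}$.

Let $W:=\{w\in Y_i^\circ:|w|\le1/\kappa_i'\}$ and $\omega:=\kappa_i^{-1}(\kappa_i')^{-(d-1)}$. Since $Y_i^\circ\supseteq E_i^\circ/d$, we have $\mathrm{vol}(W)\gtrsim\omega$. On $W$ we have $|w'|\le2/\kappa_i'$.

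Let $W_0$ be the part of $W$ in cones with $r\le d-2$. The set $\Phi_{\theta,1}(W_0)$ lies in a ball of radius $3\theta/\kappa_i'$. It also lies in $Y_i^\circ$, and hence in a slab of width $2/\kappa_i$. Therefore
$$\theta^{d-2}\,\mathrm{vol}(W_0)\lesssim\theta^{d-1}\omega,$$
with a constant independent of $\theta$. Fix $\theta$ small enough that $\mathrm{vol}(W_0)\le\mathrm{vol}(W)/2$.

Let $t:=g_i/(2(d+1))$, which is at most $H_i$ by (5). Define
$$R_i:=x_i+\tfrac12\Phi_{H_i,t}(W\setminus W_0).$$
Outside $W_0$, the Jacobian of $\Phi_{H_i,t}$ is at least $tH_i^{d-1}$. This gives the volume bound. The bounds on $|w'|$ and $|w''|$ give the distance bound.

For the point of $R_i$ coming from $w$, put $\lambda_j:=\mu_jH_i/(2c_{ij})$ for steep $j$, and $\lambda_j:=\mu_jt/(2c_{ij})$ for the other $j<i$. In both cases $\lambda_j\le\mu_j/2$, so $\lambda_i:=1-\sum_{j<i}\lambda_j\ge1/2$. The resulting $\ell$ has the required slope, and $\sum_{j<i}\lambda_jc_{ij}\le H_i/2$.

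The vertices in the support of $\mu$ lie on a common facet of $Y_i^\circ$. By polarity, some vertex $y$ of $Y_i$ satisfies $\ell_j(y)=\ell_i(y)-g_i/2$ for all of them. At that point,
$$\ell(y)=\ell_i(y)-g_i/2+\lambda_ig_i/2\ge F_{i-1}(y)+g_i/4.\qquad∎$$

Set $\delta:=\theta H/(2\kappa')$. If $j$ is steep for some $i\in S$, then $|x_j-x_i|\ge\theta H_i/\kappa_i'>\delta$. In particular, $\delta\lesssim1$.

Split $1,\dots,n$ greedily into maximal consecutive *runs* in which the $x_i$ have diameter at most $\delta$. The first point of each new run is more than $\delta$ away from some point of the preceding run. These pairs span time intervals with disjoint interiors. Since $\mathrm{Var}(X)\le1$,
$$\text{the number of runs is at most }1+\delta^{-2}\lesssim\delta^{-2}.\tag{7}$$

For a run $I$, let $F^-$ and $F^+$ be the functions $F_i$ just before and just after it. Put $D_j:=\sup(\ell_j-F^-)$, so that $D_j\le0$ when $j$ precedes $I$. Let $\Lambda\ge1$ be a parameter. Call $j\in I$ *deep* if $D_j>\Lambda H$. Call $i\in S\cap I$ *spoiled* if it is deep, or if some deep $j<i$ in $I$ has $c_{ij}<D_j$.

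**Claim 19.** *The total number of spoiled indices is $\lesssim1/(\Lambda ag)$.*

*Proof.* For $i\in S$, consider the slab
$$T_i:=\{(y,z):y\in Y_i,\ \ell_i(y)-g_i/2<z\le\ell_i(y)\}.$$
It has volume $\gtrsim ag$. It lies between the graphs of $F_{i-1}$ and $F_i$, so the slabs are disjoint.

Fix a run $I$ and $i\in S\cap I$. The steep index $j$ attaining $H_i$ has $|x_j-x_i|>\delta$, so it precedes $I$ and $\ell_j\le F^-$. By (4) and (5), $T_i$ lies between the graphs of $F^-$ and $F^-+4(d+1)H$.

If $i$ is spoiled, then by (4) its core lies in
$$U:=\Big\{y:\max_{j\text{ deep}}\big(\ell_j(y)+(d+1)D_j\big)\ge F^-(y)\Big\}.$$
So the spoiled slabs of this run have total volume $\lesssim H\,\mathrm{vol}(U)$.

Partition $U$ into sets $U_j$ according to the least index attaining this maximum. Let $o_j$ maximize $\ell_j-F^-$, and put $\eta:=1/(2d+4)$. Map $y\in U_j$ to $(1-\eta)o_j+\eta y$. By concavity, the value of $\ell_j-F^-$ at the image is at least
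$$(1-\eta)D_j-\eta(d+1)D_j=D_j/2.$$
Thus $F^+-F^-\ge\Lambda H/2$ on the image of $U$.

This map is injective outside a null set. Indeed, suppose that $y\in U_j$ and $y'\in U_{j'}$ have the same image, with $j\ne j'$. Then $y-y'$ is a negative multiple of $o_j-o_{j'}$. The two maximality conditions give
$$(x_j-x_{j'})\cdot(y-y')\ge0,\qquad(x_j-x_{j'})\cdot(o_j-o_{j'})\ge0.$$
So the first product is zero, which forces $j$ and $j'$ to tie at $y$. Since $U_j$ and $U_{j'}$ are both nonempty, $x_j\ne x_{j'}$. Such ties therefore occur only on a hyperplane.

It follows that $\int(F^+-F^-)\ge\eta^d\,\mathrm{vol}(U)\,\Lambda H/2$. Summing over runs and using (3), the spoiled slabs have total volume $\lesssim1/\Lambda$. ∎

**Claim 20.** *Each run contains $\lesssim\Lambda\delta^2\kappa\kappa'/g^2$ unspoiled indices of $S$.*

*Proof.* Let $i$ be such an index. Then $D_i\le\Lambda H$, and $D_j\le\Lambda H+c_{ij}$ for all $j<i$. So each function $\ell$ from Claim 18 satisfies
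$$\ell\le F^-+\Lambda H+H_i/2\le F^-+2\Lambda H.$$

Suppose that $x\in R_i\cap R_{i'}$ for two such indices $i<i'$ in the run. Let $\ell,\ell'$ be the corresponding functions of slope $x$, so that $\ell'-\ell$ is constant. This constant is at least $g/4$, because $\ell\le F_{i'-1}$ and $\ell'$ somewhere exceeds $F_{i'-1}$ by $g/4$. It is at most $2\Lambda H$, because $\ell$ somewhere exceeds $F^-$.

Hence each $x$ lies in at most $1+8\Lambda H/g\lesssim\Lambda H/g$ of these sets $R_i$, where we used (5). All of them lie in one ball of radius $\lesssim\delta$, and each has volume $\gtrsim g\delta^{d-1}/\kappa$. Their number is therefore
$$\lesssim\frac{\Lambda H}g\cdot\frac{\delta\kappa}g\lesssim\frac{\Lambda\delta^2\kappa\kappa'}{g^2}.\qquad∎$$

*Proof of Proposition 17.* Take $\Lambda$ to be a large constant times $\log^4(2n)$. By (6) and Claim 19, at most half of $S$ is spoiled. Now multiply the bounds in (7) and Claim 20. ∎

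### 5.3 Wrapping Up

*Proof of Proposition 14.* Only $d\ge2$ remains. For $i\in S$, the core $Y_i\subseteq[-1,1]^d$ contains a planar ellipse of area at least $\pi\kappa\kappa'$. Its projection onto some coordinate plane thus has area $\gtrsim\kappa\kappa'$. Choose the plane that works for the most indices, and average over its points. We find a flat $\Pi$, obtained by fixing two coordinates, that meets $m$ of these cores, where
$$m\gtrsim|S|\kappa\kappa'\gtrapprox(|S|g)^2\gtrapprox a^{-2}.\tag{8}$$
The last two steps are Proposition 17 and (6).

Let $i_1<\dots<i_m$ be the indices of these cores, and put $i_0=0$. Form $X'$ from $x_{i_1},\dots,x_{i_m}$ by deleting the two fixed coordinates. Then $\mathrm{Var}(X')\le1$.

Consider the slices of $L_{i_0}\supseteq\dots\supseteq L_{i_m}$ over $\Pi$. On $\Pi\cap Y_{i_s}$ we have $\ell_{i_s}-F_{i_{s-1}}\ge g/2$, whereas $\ell_{i_s}-F_{i_s}\le0$ everywhere. So these slices show that $\mathrm{Depth}(X')\ge mg/2$. By induction, $mg\lessapprox m^{\alpha_{k-2}}$. With (8) and (6), this gives
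$$a^{-2(1-\alpha_{k-2})}\lessapprox m^{1-\alpha_{k-2}}\lessapprox1/g\lesssim an.$$
Hence $1/a\lessapprox n^{1/(3-2\alpha_{k-2})}=n^{\alpha_k}$, and Lemma 15 finishes the proof. ∎

## 6 The Upper Bound: From Any Menu to Aligned Sales

We now prove Theorem 4. Fix $M$ and $N$ as in either of its two cases. We first express payments as increments of nested convex bodies. We then use Proposition 14 to collect a share of these increments through aligned sales.

### 6.1 Connecting Payments to Nested Bodies

For $v\ne0$, let $x(v):=(v_1,\dots,v_d)/\|v\|_1$. We call such a point a *direction*. For an integer $r$, let $K_r\subseteq[-1,1]^{d+1}$ be the closed convex hull of
$$\{(q_1-q_k,\dots,q_d-q_k,z):(q,p)\in M,\ -1\le z\le q_k-p/2^r\}.$$
Here subscripts on $v$ and $q$ denote coordinates. These bodies increase with $r$, and
$$h(K_r,x(v))=\max_{(q,p)\in M}\left(\frac{q\cdot v}{\|v\|_1}-\frac p{2^r}\right).\tag{9}$$
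The restriction $z\ge-1$ does not affect (9), since a maximizing option has $p\le2^r$. Define the *gain*
$$G_r(x):=h(K_{r+1},x)-h(K_r,x)+2k/N>0.$$

If $M$ has size at most $N$, let $\mathcal R$ be the set of integers $r$ with $p\le2^r\le4Np$ for some positive price $p$ in $M$. In the bounded-value case, let $\mathcal R:=\{0,\dots,N\}$. Either way, $n:=|\mathcal R|\lesssim N\log N$. List $\mathcal R$ as $r_1<\dots<r_n$.

**Claim 21.** *Suppose that $p^M(v)>0$ and, in the bounded-value case, that $1\le\|v\|_1\le2^N$. There is an $r\in\mathcal R$ with $2^{r-1}<\|v\|_1$ such that $p^M(v)\le2^{r+1}G_r(x)$ whenever $\|x-x(v)\|_\infty\le1/N$.*

*Proof.* Write $p=p^M(v)\le\|v\|_1$, and let $r$ satisfy $2^{r-1}<\|v\|_1\le2^r$.

First suppose that $r\in\mathcal R$. Incentive compatibility makes payments nondecreasing along each ray, so the type $2^rv/\|v\|_1$ pays at least $p$. Using that type's option in (9) at scale $r+1$ gives
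$$h(K_{r+1},x(v))-h(K_r,x(v))\ge p/2^{r+1}.$$
Replacing $x(v)$ by $x$ changes the left side by at most $2d/N$, which proves the claim.

If $r\notin\mathcal R$, we are in the finite-menu case and $\|v\|_1>2Np$. Use instead the $r\in\mathcal R$ with $Np<2^r\le2Np$, together with $G_r\ge2k/N$. ∎

### 6.2 A Metric Below Squared Distance

Let $J:=\lceil\log N\rceil$, and choose $\sigma\in[0,1]^d$ uniformly. For $0\le j\le J$, the level-$j$ *cells* are the cubes of the grid $\sigma+2^{-j}\mathbb Z^d$. Call a direction *safe* if, for every such $j$, it has distance at least $2^{-j}/(4d(J+1))$ from all level-$j$ cell boundaries. By a union bound, each direction is safe with probability at least $1/2$.

Choose one safe representative in each level-$J$ cell that contains a safe direction. For distinct representatives, let
$$\rho(\zeta,\zeta'):=\varepsilon4^{-j},$$
where $j$ is the first level that separates them. This defines an ultrametric.

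Two safe directions first separated at level $j$ have distance between $2^{-j}/(2d(J+1))$ and $2\sqrt d\,2^{-j}$. Also, the map $e\mapsto x(e)$ is Lipschitz on nonnegative unit vectors. Write $\zeta(e)$ for the representative of a safe direction $x(e)$. Taking $\varepsilon$ to be a small constant times $J^{-2}$, we obtain
$$|\zeta-\zeta'|^2\le\frac{4d}\varepsilon\rho(\zeta,\zeta'),\qquad\rho(\zeta(e),\zeta(e'))\le\frac14|e-e'|^2.\tag{10}$$

**Claim 22.** *There is a number $B\lesssim N^{\alpha_k}(\log N)^C$, with $C$ depending only on $k$, such that for every $\sigma$, every $s\le n$ and all representatives $\zeta_1,\dots,\zeta_s$,*
$$\sum_{i\le s}G_{r_i}(\zeta_i)\le B\Big(1+\sum_{i<s}\rho(\zeta_i,\zeta_{i+1})\Big).$$

*Proof.* Let $L$ be the sum of distances on the right. Split the sequence greedily into at most $1+4dL/\varepsilon$ segments, each of $\rho$-length at most $\varepsilon/(4d)$. By (10) and the triangle inequality for $\rho$, each segment has 2-variation at most $1$.

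Read a segment $\zeta_f,\dots,\zeta_l$ backwards, and apply Proposition 14 with the bodies
$$K_{r_l+1}\supseteq K_{r_l}\supseteq K_{r_{l-1}}\supseteq\dots\supseteq K_{r_f}.$$
Since $r_{i+1}\ge r_i+1$, this bounds the segment's sum of $h(K_{r_i+1},\zeta_i)-h(K_{r_i},\zeta_i)$ by $n^{\alpha_k}$ times logarithmic factors. The added terms $2k/N$ contribute $\lesssim\log N$ in total. ∎

Define functions on the representatives by $u_0:=0$ and
$$u_s(\zeta):=\max_{\zeta'}\left\{u_{s-1}(\zeta')+G_{r_s}(\zeta')/B-\rho(\zeta',\zeta)\right\}.$$
They satisfy
$$u_s-u_{s-1}\ge G_{r_s}/B,\qquad|u_s(\zeta)-u_s(\zeta')|\le\rho(\zeta,\zeta'),\qquad0\le u_s\le1.\tag{11}$$
The first property follows by taking $\zeta'=\zeta$, and the second from the triangle inequality. For the bound $u_s\le1$, unroll the recursion and apply Claim 22.

### 6.3 Wrapping Up

For each nonnegative unit vector $e$ with safe direction, abbreviate $u_s(\zeta(e))$ to $u_s(e)$. Let $\tau_s:=2^{r_s-1}/\sqrt k$. For every such $e$ and every $s=0,\dots,n$, the mechanism $M_\sigma$ offers
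$$\text{allocation }\ \frac{1+u_s(e)}2\,e\qquad\text{at price }\ \frac12\sum_{i=1}^s\tau_i\big(u_i(e)-u_{i-1}(e)\big).$$
Together with the null option, this is a compact set of feasible options.

**Claim 23.** *A buyer with value $te$, where $t>0$ and $x(e)$ is safe, buys an option parallel to $e$. If $t>\tau_s$, this buyer pays at least $\tau_sG_{r_s}(\zeta(e))/(2B)$.*

*Proof.* From the options parallel to $e$, a buyer with $v\cdot e=t$ can obtain utility
$$\phi_e(t):=\frac t2+\frac12\sum_i\max\{0,t-\tau_i\}\big(u_i(e)-u_{i-1}(e)\big).$$
Any best such option includes every increment with $\tau_i<t$.

Between consecutive thresholds, $\phi_e$ has slope $(1+u_i(e))/2\ge1/2$. By (11) and (10),
$$|\phi_e(t)-\phi_{e'}(t)|\le t|e-e'|^2/8.$$
So for $e'\ne e$, the options parallel to $e'$ give our buyer at most
$$\phi_{e'}(t\,e\cdot e')\le\phi_{e'}(t)-\frac t4|e-e'|^2<\phi_e(t).$$
Since $\phi_e(t)>0$, the buyer takes an option parallel to $e$. The payment bound follows from (11). ∎

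*Proof of Theorem 4.* Let $v$ in the support of $\mathcal D$ have $p^M(v)>0$ and a safe direction. Let $r_s$ be the scale from Claim 21. Then $|v|\ge\|v\|_1/\sqrt k>\tau_s$, and the representative of $x(v)$ is within $1/N$ of it in every coordinate. By Claims 21 and 23, $v$ buys an aligned option of $M_\sigma$ and pays at least
$$\frac{\tau_s}{2B}\cdot\frac{p^M(v)}{2^{r_s+1}}=\frac{p^M(v)}{8\sqrt k\,B}.$$
Each direction is safe with probability at least $1/2$. Averaging over $\sigma$ gives $\mathrm{ARev}(\mathcal D)\ge\mathrm{Rev}(\mathcal D,M)/(16\sqrt k\,B)$. ∎

## 7 Conclusion

For each fixed number of items, we have determined the worst-case loss from alignment against menus of size $N$, up to logarithmic factors. Both bounds come from the 2-variation of the buyer's directions. The recurrence also appears on both sides: the construction adds two items by traversing a planar grid, and the upper bound removes two by slicing.

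The exact logarithmic factors remain open, as does the behavior when $k$ grows with $N$. It would also be interesting to know whether the exponents change when the seller may tailor to $\mathcal D$ the norm that defines alignment.

## A Proof of Proposition 6

The sequence of [PSW22] consists of infinitely many layers. Each layer is a set of evenly spaced unit vectors from $(1,0)$ to $(0,1)$, and the spacing tends to zero.

Fix $m$. From each of $m^2$ sufficiently late layers, select $m$ points at pairwise distance at least $1/m$. For a selected point $x_i$ in the $s$-th of these layers, put
$$q_i:=\Big(\frac12+\frac s{2m^2}\Big)x_i.$$
Put $q_i:=0$ for all other points. For selected $i$ and $j<i$, the quantity $x_i\cdot(q_i-q_j)$ is at least:

- $1/2$, if $j$ is not selected;
- $1/(2m^2)$, if $j$ is selected from an earlier layer;
- $|x_i-x_j|^2/4\ge1/(4m^2)$, if $j$ is selected from the same layer.

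There are $m^3$ selected points, each of $\ell_1$-norm at most $\sqrt2$. So $\mathrm{AlignGap}(X)\ge m/(4\sqrt2)$ for every $m$. ∎

The error in [PSW22] is in Observation 22, which uses the inequality $\max\{0,s\}-s\le0$. This fails for $s<0$. As a result, their bound counts only squared steps between consecutive points, although an aligned solution may skip points. The supremum in Definition 3 accounts for such skips.

## B Proof of Theorem 7

For each $b\ge1$, take the two-item ladder of Proposition 12 with $m=8^b$. Multiply its $x$-coordinates, $z$-coordinates and margins by $4^{-b}$, and then subtract $8\cdot4^{-b}$ from every $z$-coordinate. The result is still a ladder, and its margins sum to $4^{-b}m=2^b$.

Concatenate these blocks in order. If $i$ lies in block $b$ and $j$ in block $b'<b$, then
$$z_i-z_j+x_i(y_i-y_j)\ge-10\cdot4^{-b}+6\cdot4^{-b'}-2\cdot4^{-b}\ge4^{-b}.$$
This is at least the margin of $i$. So the concatenation is a bounded ladder whose margins have infinite sum.

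Block $b$ has 2-variation $O(b\,16^{-b})$. A subsequence leaves that block at most once, by a step of squared length $O(16^{-b})$. Hence the whole ladder has finite 2-variation.

Apply Lemma 10 with $\lambda$ small enough that $\mathrm{Var}(E)\le1/2$. The gaps have infinite sum and $\|e_i\|_1\le\sqrt2$, so $\mathrm{MenuGap}(E)=\infty$. Lemma 8(a) gives $\mathrm{AlignGap}(E)\le2$.

Finally, choose $t_i$ growing fast enough for Lemma 8(b). The resulting distribution has $\mathrm{Rev}(\mathcal D)=\infty$, while $\mathrm{ARev}(\mathcal D)\le4$ and $\mathrm{BRev}(\mathcal D)\le3$. ∎
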